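# Independent censoring and exchangeability with recurrent and competing events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss to follow-up in studies of recurrent events is usually handled by assuming independent censoring or counterfactual exchangeability. Janvin, Young, Ryalen and Stensrud stated that, under faithfulness, independent censoring of the recurrent event implies exchangeability. Here we give a counterexample and determine how much of the implication can be recovered. We work in discrete time, with finite-valued measurements and at most one recurrence per interval. Faithfulness is incompatible with full support once there are three intervals, so we replace it by a generic condition, stability. Under stability and positivity, the implication holds for every censoring mechanism if and only if death and all prognostic time-varying covariates are suitably linked to recurrences by unmeasured common causes. We also derive sharp bounds on the mean count when the causal graph is unknown. Finally, we drop stability in a shared frailty model with bounded frailty and hazards, no covariates and no effect of censoring on events. With $K$ intervals and a death hazard that is $\alpha$-Hölder in the frailty, $0\le\alpha\le1$, the worst-case error of the g-formula under independent censoring has exact order $(K\log K)^{-\alpha/2}$. No estimator achieves a smaller order, whatever the sample size.

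## 1. Introduction

Investigators who count hospitalizations or adverse events rarely follow every participant to the end of a study. Some participants die, and others are lost to follow-up. The expected number of events, had nobody been lost, can then only be computed under an assumption about censoring.

Consider a trial of blood pressure treatment in which the outcome is the number of episodes of acute kidney injury. An analyst may believe that survivors who have left the trial have the same rate of injury as comparable survivors who remain. This is *independent censoring* of the recurrent event. The g-formula (Robins, 1986) and its inverse probability weighted forms rest on a different condition, *exchangeability*, which concerns the whole counterfactual future. Janvin et al. (2022, Proposition 1) state that the first condition implies the second under faithfulness. This is their bridge between the identification conditions of event history analysis and those of causal inference.

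Stronger conditions are known to suffice. The classical theory imposes independent censoring on a multivariate counting process (Andersen et al., 1993), and it is well understood that an intensity with internal covariates does not alone determine marginal quantities (Kalbfleisch and Prentice, 2002). Methods for recurrent events commonly take censoring to be independent of the entire event history, possibly given baseline variables (Ghosh and Lin, 2000; Gui et al., 2026). Overgaard and Hansen (2021) compare versions of independent censoring for competing risks. Røysland et al. (2025) give sufficient graphical conditions for identification in continuous time, and Ryalen et al. (2026) develop identification theory for marked point processes. To our knowledge, these works do not determine when independent censoring of only some processes is enough, or how large the error can be otherwise.

In this work, we answer both questions. We show that the stated implication is false. We then give a necessary and sufficient graphical criterion for it under a generic condition that replaces faithfulness, together with sharp bounds. The criterion shows that unmeasured frailty can *restore* the implication. This leads us to ask whether frailty can replace faithfulness altogether. In a shared frailty model with a Hölder continuous death hazard, we find that it can in the limit of fine discretizations, and we establish the exact rate of this limit.

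Sec. 2 describes the data and the causal models. Sec. 3 states the censoring conditions and the counterexample. Sec. 4 gives the criterion and the bounds, and Sec. 5 treats fine discretizations. Sec. 6 is a discussion. Proofs are in the appendices.

## 2. Factual data structure

We consider one arm of a randomized trial and suppress the treatment $A$, except in Proposition 1. Baseline covariates are followed by intervals $k=1,\dots,K$. Interval $k$ contains, in this order:

- an indicator $C_k$ of loss to follow-up;
- an indicator $D_k$ of death;
- an indicator $N_k$ of a new recurrence;
- if $k<K$, finitely many covariates $L_k$.

The cumulative count is $Y_k=N_1+\dots+N_k$, and $\overline C_k=(C_1,\dots,C_k)$. Each covariate has a finite range containing 0 and 1. With $C_0=D_0=Y_0=0$, the variables obey the rules

$$
C_{k-1}=1\Rightarrow C_k=1,\qquad D_{k-1}=1\Rightarrow (D_k=1,\ C_k=C_{k-1}),\qquad D_k=1\Rightarrow (N_k=0,\ L_k=0). \tag{1}
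$$

We call the covariates, the $D_k$ and the $N_k$ *clinical* variables, and write $H_X$ for the clinical variables preceding a variable $X$. Clinical variables have factual values after censoring, but these are not recorded. The observed record $O$ is the clinical history before the first $C_k=1$, or the full history if $C_K=0$.

A *clinical graph* $\mathcal G$ has the clinical variables as nodes. Its arrows point forward in time and include those required by (1). Its bidirected edges represent unmeasured common causes. An *extension* of $\mathcal G$ adds the censoring nodes, the remaining arrows required by (1), and any forward arrows or bidirected edges that have a censoring node as an endpoint. An extension thus specifies a censoring mechanism.

A *model* on an extension has independent finite-valued unmeasured variables, one for each maximal set of nodes pairwise joined by bidirected edges. Each node has a conditional distribution, or kernel, given its parents and the unmeasured variables of the sets containing it. The kernels obey (1). The joint law of the counterfactuals under elimination of censoring, marked by the superscript $\overline c=0$, is obtained by substituting 0 for each censoring variable that occurs as a parent (Richardson and Robins, 2013).

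## 3. Censoring

Our estimand is $\psi=E[Y_K^{\overline c=0}]$. Its contrast between the arms is the total effect. Let $S$ be a set of post-baseline clinical variables, and consider the following conditions.

**Independent censoring of $S$.** For each $X\in S$, with $k$ the interval of $X$,

$$
X\perp\!\!\!\perp \overline C_k\mid H_X. \tag{2}
$$

**Exchangeability.** For each $k$,

$$
(Y_k^{\overline c=0},\dots,Y_K^{\overline c=0})\perp\!\!\!\perp C_k^{\overline c=0}\mid H_{C_k}^{\overline c=0},\ \overline C_{k-1}^{\overline c=0}. \tag{3}
$$

**Positivity.** Every clinical path allowed by (1) has positive probability jointly with $C_K=0$.

For $X$ in interval $k$, let $p(x\mid h)=P(X=x\mid H_X=h,C_k=0)$. Multiplying these observed kernels and the baseline law gives a law $\widetilde P$ on clinical paths. The g-formula $\psi_{\rm g}$ is the mean of $Y_K$ under $\widetilde P$. Exchangeability and positivity imply $\psi=\psi_{\rm g}$ (Robins, 1986; Janvin et al., 2022, Sec. 6.1).

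### 3.1. A counterexample

A law is *faithful* to a directed acyclic graph (DAG) if each of its conditional independences is a d-separation. Proposition 1 of Janvin et al. asserts that faithfulness and (2) with $S=\{N_1,\dots,N_K\}$ imply (3).

**Proposition 1.** *Let $K=1$, let $A$ and $U$ be independent fair binary variables, and consider the DAG $A\to C_1\leftarrow U\to D_1\to Y_1$ with*

$$
P(C_1=1\mid A,U)=\tfrac12AU,\qquad P(D_1=1\mid U)=\tfrac12U,\qquad P(Y_1=1\mid D_1)=\tfrac12(1-D_1).
$$

*The law is faithful, positivity holds, and $Y_1\perp\!\!\!\perp C_1\mid D_1,A$. Nevertheless, exchangeability fails. The true mean is $3/8$ in both arms, whereas the g-formula gives $3/8$ under control and $5/12$ under treatment.*

Independent censoring conditions on $D_1$, which blocks the path from $C_1$ to $Y_1$. Exchangeability does not condition on $D_1$. Paths of this kind are missing from the enumeration in Appendix D of Janvin et al. Their identification formulas, which assume exchangeability directly, are unaffected.

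### 3.2. Faithfulness and stability

With longer follow-up there is a second difficulty.

**Proposition 2.** *Suppose that $K\ge3$ and positivity holds. The law is not Markov and faithful to any DAG containing the nodes $D_1,D_2,D_3,Y_3$, whatever other measured or unmeasured nodes the DAG contains.*

The reason is that (1) creates independences of its own. We therefore use the notion of stability in Pearl (2009, Sec. 2.4), taken relative to (1).

**Definition 1.** A model is *stable* if every conditional independence among its factual clinical and censoring variables holds in all models on the same graph.

Faithful models are stable. Unlike faithfulness, stability holds for almost all kernels once the unmeasured variables have sufficiently large ranges (Appendix B).

## 4. Identification of the mean count

### 4.1. Graphical evaluation of independent censoring

For a clinical variable $X$, let $\operatorname{dis}(X)$ consist of $X$ and all nodes joined to it by a bidirected path in $\mathcal G$ that uses no node later than $X$. This is its district in the sense of Tian and Pearl (2002), computed at the time of $X$. Call a post-baseline clinical variable *prognostic* if it is some $N_k$ or has a directed path to some $N_k$. In particular, every $D_k$ is prognostic.

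**Theorem 1.** *Fix $\mathcal G$ and $S$. Let $\mathcal M$ be the class of stable models, on all extensions of $\mathcal G$, that satisfy positivity and independent censoring of $S$. The following are equivalent.*

1. *Every prognostic variable belongs to $\operatorname{dis}(X)$ for some $X\in S$.*
2. *Exchangeability holds throughout $\mathcal M$.*
3. *$\psi=\psi_{\rm g}$ throughout $\mathcal M$.*
4. *Any two models in $\mathcal M$ with the same observed law have the same $\psi$.*

The theorem has three consequences.

First, independent censoring of $S$ suffices for all graphs only if $S$ contains every post-baseline clinical variable. To see this, take all forward arrows and no bidirected edges. Even independent censoring of both kidney injury and death can therefore be insufficient when time-varying blood pressure is in the conditioning set.

Second, if one frailty affects all post-baseline clinical variables, independent censoring of the recurrent event is enough. Under stability, selective loss to follow-up would then be visible in the recurrence intensity.

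Third, for $S=\{N_1,\dots,N_K\}$ the criterion requires a bidirected path from $D_K$ to $N_K$ through earlier variables. This path is open given the measured past. Hence, on every graph where independent censoring of the recurrent event guarantees exchangeability, the d-separation used to identify the controlled direct effect (Janvin et al., 2022, Sec. 6.2) fails.

### 4.2. Sharp bounds

Suppose now that the graph is unknown. Define $v^+$ on clinical histories by backward recursion. On a complete history, $v^+=Y_K$. If the variable following a history $h$ is $X$, put

$$
v^+(h)=\begin{cases}\sum_x p(x\mid h)\,v^+(h,x),&X\in S,\\ \max_x v^+(h,x),&X\notin S,\end{cases}
$$

where $x$ ranges over the values allowed by (1). Define $v^-$ with a minimum in place of the maximum, and let $\psi^\pm=E[v^\pm(O)]$.

**Theorem 2.** *Fix $S$ and an observed law satisfying positivity.*

*(a) Every stable model, on any graph, with this observed law and independent censoring of $S$ satisfies $\psi^-\le\psi\le\psi^+$.*

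*(b) There is a graph whose models all satisfy independent censoring of $S$, and on which every value in $[\psi^-,\psi^+]$ is attained with this observed law. For Lebesgue-almost every observed law, the values attained by stable models are dense in the interval.*

For example, take $S=\{N_1,\dots,N_K\}$ and no covariates. The lower bound lets censored individuals die immediately, and the upper bound lets them survive to the end, as in Peterson (1976). With constant observed hazards $\lambda/K$, $\mu/K$ and $\kappa/K$ for recurrence, death and censoring, the bounds converge as $K\to\infty$ to

$$
\psi^-=\lambda\frac{1-e^{-(\mu+\kappa)}}{\mu+\kappa},\qquad \psi^+=\frac{\mu\psi^-+\kappa\lambda}{\mu+\kappa}.
$$

For $(\lambda,\mu,\kappa)=(1,0.2,0.3)$ the interval is $[0.787,0.915]$, while $\psi_{\rm g}=0.906$. Refining the grid does not by itself close the gap.

## 5. Limit of fine discretizations

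We now drop stability and consider a shared frailty model, a nonparametric relative of the model of Liu et al. (2004). Follow-up has unit length, the grid has width $\Delta=1/K$, and there are no covariates. The frailty $U$ has an arbitrary law on $[1,2]$. For an individual who enters interval $k$ alive with recurrence history $h$, let

$$
\begin{aligned}
P(C_k=1\mid U=u,h,C_{k-1}=0)&=\Delta\,\kappa_k(h,u),\\
P(D_k=1\mid U=u,h,\overline C_k)&=\Delta\,\mu_k(h,u),\\
P(N_k=1\mid U=u,h,\overline C_k,D_k=0)&=\Delta\,u\,\lambda_k(h).
\end{aligned} \tag{4}
$$

Censoring has no effect on the events, so $\psi=E[Y_K]$. We require $0\le\kappa_k,\mu_k\le3$, $0<\lambda_k\le1$ and

$$
|\mu_k(h,u)-\mu_k(h,u')|\le3|u-u'|^\alpha
$$

for distinct $u,u'$ in the support of $U$. The case $\alpha=0$ imposes no smoothness. Let $\mathcal F_{K,\alpha}$ be the class of these models that satisfy independent censoring of $\{N_1,\dots,N_K\}$. Condition (2) does not condition on $U$.

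**Theorem 3.** *There are absolute constants $c_1,c_2>0$ and $K_0$ such that the following hold for all $K\ge K_0$ and $\alpha\in[0,1]$.*

*(a) Every model in $\mathcal F_{K,\alpha}$ satisfies*
$$|\psi_{\rm g}-\psi|\le c_2(K\log K)^{-\alpha/2}.$$

*(b) There are two models in $\mathcal F_{K,\alpha}$ with the same observed law whose values of $\psi$ differ by at least*
$$c_1(K\log K)^{-\alpha/2}.$$

Thus, for $\alpha>0$, independent censoring of the recurrent event alone justifies the g-formula in the limit, without any form of faithfulness. For a Lipschitz death hazard, the error has order $\sqrt{\Delta/\log(1/\Delta)}$, which is much larger than the grid width. By (b), every estimator has worst-case mean absolute error of at least this order. Without smoothness, the worst-case error does not vanish.

The idea behind (a) is that recurrences are informative about frailty but, by (2), uninformative about earlier censoring. A run of recurrences therefore forces the frailty distributions of censored and uncensored individuals to have nearly equal moments. We convert this into a covariance bound by polynomial approximation. That technique is used for binomial mixtures by Tian et al. (2017) and Vinayak et al. (2019). The latter obtain an estimation rate of similar form, with a logarithm of the sample size. In Theorem 3 there is no sampling error, and the moments are perturbed by the competing event instead.

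Recurrence is essential. If $\lambda_k$ may vanish after the first event, the bias can stay bounded away from zero even for $\alpha=1$ (Appendix C.3).

## 6. Discussion

Independent censoring of a recurrent event constrains one part of the data generating law, whereas the mean count also depends on death and on prognostic covariates. Under stability, Theorem 1 says exactly when the constraint extends to those parts. An investigator who is unwilling to rely on the required frailty can argue for independent censoring of every prognostic process, or report the bounds of Theorem 2.

Theorem 3 has two qualifications. Its upper bound uses (2) at every history, including improbable runs of recurrences, so it offers no guarantee when (2) has only been checked at common histories. Its lower bound is a worst-case statement, and the models that attain it depend on $K$. We have not studied the corresponding rate for multivariate or time-varying frailty.

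## Appendix A. Proof of the results on faithfulness

*Proof of Proposition 1.* The stated independence is a d-separation, and positivity is immediate. The true mean is $\frac34\cdot\frac12$. There is no censoring under control. Under treatment, $P(U=1\mid C_1=0)=1/3$, so the g-formula is $\frac56\cdot\frac12$. Hence exchangeability fails.

For faithfulness, it suffices to show that each d-connected pair of nodes is dependent at one value of the conditioning variables. Take these values from the list $A=1$, $C_1=0$, $U=1$, $D_1=0$, $Y_1=0$. The pair $(A,C_1)$ is dependent, because both arms remain possible and $C_1=1$ has positive probability only when $A=1$.

Any other d-connected pair lies on one of the following binary Markov chains, with no conditioning variable between its members:

- $(C_1,U,D_1,Y_1)$, marginally or given $A=1$;
- $(A,U,D_1,Y_1)$, given $C_1=0$.

All transition matrices of these chains are nonsingular, so the $2\times2$ table of the pair is nonsingular. The remaining conditioning multiplies its rows and columns by positive numbers, and the pair remains dependent. ∎

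*Proof of Proposition 2.* If $D_2=0$ then $D_1$ is constant, and if $D_2=1$ then $D_3$ is constant. Hence $D_1$ and $D_3$ are independent given $D_2$, and also given $(D_2,Y_3)$.

Weak transitivity of d-separation (Pearl, 1988, Sec. 3.3) states that if two nodes are separated by both $Z$ and $Z\cup\{V\}$, then $Z$ separates the node $V$ from at least one of them. A Markov and faithful law would therefore satisfy $Y_3\perp\!\!\!\perp D_1\mid D_2$ or $Y_3\perp\!\!\!\perp D_3\mid D_2$.

Both statements contradict positivity. Given $D_2=1$, the value $Y_3=1$ is possible when $D_1=0$ and impossible when $D_1=1$. Given $D_2=0$, the value $Y_3=3$ is possible when $D_3=0$ and impossible when $D_3=1$. ∎

## Appendix B. Proof of identification results

We use the genericity argument of Meek (1995). There are finitely many conditional independence statements, and each is a system of polynomial equations in the kernels. Choose the ranges of the unmeasured variables so large that every statement violated by some model is violated by a model with these ranges. Each such statement then holds only on a null set, so almost every model is stable. The same argument applies to any polynomial family of models, indexed by a product of simplices, that generates these factual laws.

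Say that $X$ is *protected* in an extension if there is no edge $C_j\to V$ or $C_j\leftrightarrow V$ with $C_j$ preceding $X$ and $V\in\operatorname{dis}(X)$.

**Lemma 1.** *Condition (2) holds for $X$ in all models on an extension if and only if $X$ is protected. If $X$ is protected and positivity holds, the conditional law of $X^{\overline c=0}$ given all earlier counterfactual variables, including the censoring indicators, is $p(\cdot\mid H_X^{\overline c=0})$.*

*Proof.* Suppose that $X$ is protected. Multiply the kernels of the nodes in $\operatorname{dis}(X)$ and average over their unmeasured causes. Call the result $q(x,h)$. These causes have no other children among the nodes up to $X$, and $q$ involves no censoring variable. The joint law of the nodes up to $X$ is therefore $q(x,h)$ times a function that does not involve $x$. This holds with the same $q$ in the factual and the counterfactual law. In both, the conditional law of $X$ given all earlier nodes is $q(x,h)/\sum_{x'}q(x',h)$. This proves (2) and the last assertion.

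Suppose that $X$ is not protected. Then some $C_j$ preceding $X$ has an edge with an arrowhead at $V_0$, where $V_0\leftrightarrow\dots\leftrightarrow V_r=X$ is a simple path using no node later than $X$. Put independent uniform signs $U_1,\dots,U_r$ on the edges of this path.

Let $C_j$ be a fair coin $(1+U_0)/2$ for those at risk. The node $V_0$ can read $U_0$, either from $C_j$ or from their common cause. Whenever (1) permits, let the $V_i$ be binary with

$$
P(V_i=0\mid\cdot)=\frac{2+U_iU_{i+1}}4\quad(i<r),\qquad P(X=0\mid\cdot)=\frac{2+U_r}4,
$$

and set all other nodes to zero. Given $H_X=0$, the law of the signs is proportional to $\prod_{i<r}(2+U_iU_{i+1})$. Thus $U_0$ and $U_r$ have correlation $2^{-r}$, and $X$ depends on $C_j$. ∎

*Proof of Theorem 1.* **1 ⇒ 2.** By stability and Lemma 1, every member of $S$ is protected. If $X\in\operatorname{dis}(X')$, then $X$ is no later than $X'$ and $\operatorname{dis}(X)\subseteq\operatorname{dis}(X')$. Hence every prognostic variable is protected.

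Fix $k$ and work in the counterfactual law. Let $H=H_{C_k}$, and let $F$ consist of the prognostic variables after $C_k$. The set $H\cup F\cup\overline C_k$ contains all clinical parents of its members. Its law is therefore a product with one factor for each bidirected component of the subgraph it induces.

No component meets both $\overline C_k$ and $F$. Otherwise, a shortest bidirected path between these sets would have its interior in $H$, and its endpoint in $F$ would not be protected.

The factors of components that meet $\overline C_k$ involve only $H$ and $\overline C_k$. The other factors do not involve $\overline C_k$, because censoring parents have been replaced by 0. Thus $F\perp\!\!\!\perp\overline C_k\mid H$, which implies (3).

**2 ⇒ 3** is the identification result cited in Sec. 3, and **3 ⇒ 4** is immediate.

**4 ⇒ 1.** Suppose that a prognostic variable $X$ in interval $k$ violates statement 1. Extend $\mathcal G$ by the arrows required by (1) and the single edge $C_k\leftrightarrow X$. All members of $S$ are protected.

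Consider the models in which the common cause of $C_k$ and $X$ is a binary variable $R$, and $C_k=R$ for those at risk. These generate all factual laws on the extension. Indeed, given any model, we may draw the censoring coin $R$ from the original common cause and average the kernel of $X$ over that cause given $R$.

Let $t$ be the kernel of $X$ when $R=1$, and let $\theta$ collect all other parameters. The observed law does not depend on $t$, because an individual with $R=1$ is censored or dead before $X$.

The polynomial $\psi(\theta,t)-\psi(\theta,t')$ is not identically zero. To see this, let $R=1$ and take a shortest directed path, possibly trivial, from $X$ to a death or recurrence indicator. Let each node on the path copy its predecessor, and set the other clinical nodes to zero whenever (1) permits. If the path ends at $D_l$, make the exception $N_l=1-D_l$. Changing $X$ from 0 to 1 then changes $Y_K$ by one.

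For almost every $(\theta,t,t')$, the two models are thus stable, satisfy positivity and have different means. They have the same observed law, so statement 4 fails. ∎

*Proof of Theorem 2.* (a) Reveal the counterfactual variables in temporal order. By stability and Lemma 1, $v^+$ of the current clinical history is a supermartingale. Its conditional mean is unchanged at nodes of $S$, it cannot increase at other clinical nodes, and it is constant at censoring nodes.

Stop at the first $k$ with $C_k^{\overline c=0}=1$, or at the end of follow-up. The stopped history has the law of $O$, since the factual and counterfactual kernels agree until then. Optional stopping gives $\psi\le\psi^+$. The lower bound is symmetric.

(b) Take all forward arrows out of clinical nodes, together with the arrows required by (1). Join the censoring nodes and the post-baseline clinical nodes outside $S$ pairwise by bidirected edges. Every member of $S$ is protected.

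Let the common cause consist of independent coins $R_k(h)$, one for each interval and each history of a survivor. Their success probabilities are the observed censoring hazards. An individual at risk is censored when the coin of their history equals 1.

Nodes in $S$ always use $p$. Each other post-baseline clinical node can compute, from the coins and the history, whether and when censoring has occurred. Let it use $p$ before censoring, and an arbitrary kernel $t(x\mid h,j)$ after censoring in interval $j$. Every $t$ gives the prescribed observed law. The maximizing and minimizing choices in the recursion give $\psi^+$ and $\psi^-$, and continuity gives all values between them.

As the observed law and $t$ vary, factorization in temporal order shows that this family generates every factual law obeying (1) and (2). Almost every member is therefore stable. By Fubini's theorem, for almost every observed law, almost every $t$ gives a stable model. Continuity in $t$ gives the density statement. ∎

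## Appendix C. Proof of Theorem 3

All implied constants are absolute, and $K$ is sufficiently large.

### C.1. Upper bound

A *history* $h$ of length $k$ now means values of $N_1,\dots,N_k$ together with $D_k=0$. It has $i(h)$ recurrences and *leaves* $K-k$ intervals. Let $\nu$ be the law of $U$. The conditional law of $U$ given $h$ is

$$
\rho_h(du)\propto u^{i(h)}w_h(u)\,\nu(du),\qquad w_h(u)=\prod_{j\le k}(1-\Delta\mu_j)\prod_{j\le k:\,N_j=0}(1-\Delta u\lambda_j).
$$

The function $w_h$ lies between an absolute positive constant and 1, and has $\alpha$-Hölder constant at most 4. We write $\rho_h(f)$ and $\operatorname{Cov}_h$ for means and covariances under $\rho_h$.

Let $T$ be the interval of censoring, with $T=\infty$ if there is none. Fix $t$ and a history of length $t-1$. Until (8), we consider only this history and its extensions. For all of them,

$$
P(T=t\mid U=u,h)=\Delta\kappa_t\prod_{j<t}(1-\Delta\kappa_j)=:3\Delta\,g(u),
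$$

with the same function $0\le g\le1$. By (2), observing the next recurrence indicator does not change the conditional probability of $T=t$. So if $h^+$ extends $h$ by one interval, in which the death hazard is $\Delta\mu$, then

$$
\rho_{h^+}(g)-\rho_h(g)=-\Delta\,\frac{\operatorname{Cov}_h(g,\mu)}{\rho_h(1-\Delta\mu)}. \tag{5}
$$

Let $r\le K$ exceed a sufficiently large constant. Put $\Lambda=\log r$ and $\ell=\lceil\sqrt{r\Lambda}\,\rceil\le r/2$. For real $\theta$, let $m(\theta)$ be the mean of $\log u$ under the law $\nu_\theta(du)\propto u^\theta\nu(du)$. This function is nondecreasing, with values in $[0,\log2]$. Define

$$
a_i=4\{m(i+\ell)-m(i-\ell)\}+\Lambda/\ell.
$$

Then $\Lambda/\ell\le a_i\le4$. By telescoping, the sum of $a_i$ over $n$ consecutive integers is at most $8\ell+n\Lambda/\ell$. Since $\ell^2\le4r\Lambda$,

$$
\text{the average of }a_i/\Lambda\text{ over }n\ge r/2\text{ consecutive integers is }O(1/\ell). \tag{6}
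$$

**Lemma 2.** *If $h$ leaves at least $\ell$ intervals and $f$ has $\alpha$-Hölder constant at most 1, then*
$$|\operatorname{Cov}_h(g,f)|\lesssim(a_{i(h)}/\Lambda)^\alpha.$$

*Proof.* Write $i=i(h)$, $a=a_i$ and $z=\log u-m(i)$.

Extend $h$ by $j\le\ell$ consecutive recurrences. By (5), the mean of $g$ changes by $O(j\Delta)$. The new law is proportional to $u^js(u)\rho_h(du)$, where $1-3j\Delta\le s\le1$. Hence

$$
|\operatorname{Cov}_h(g,u^j)|\lesssim\ell\Delta\,\rho_h(u^j)\lesssim r^{-1/4}\rho_h(u^j),\qquad 0\le j\le\ell. \tag{7}
$$

Moreover, $\log\nu_i(e^{\ell z})=\int_0^\ell\{m(i+y)-m(i)\}\,dy\le\ell a/4$, and the same bound holds for $-z$. Since $\rho_h\lesssim\nu_i$,

$$
\rho_h(e^{\ell|z|})\lesssim e^{\ell a/4}.
$$

First suppose that $f$ is 1-Lipschitz. View it as a 2-Lipschitz function of $z$, extend it to $\mathbb R$, and subtract its value at $z=0$. Put $q=\lceil1/a\rceil$, so that $1\le qa\le5$, and let $x=e^{qz}$. As a function of $x\in[e^{-5},e^5]$, $f/a$ has bounded supremum and Lipschitz constant.

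Jackson's theorem states that such a function has a polynomial approximation $\pi$ of degree $d\ge1$ with uniform error $O(1/d)$. Since $\pi$ is bounded on a fixed interval, its Chebyshev expansion shows that the absolute values of its coefficients sum to $e^{O(d)}$. Take $d=\lfloor c_0\Lambda\rfloor$ with $c_0\le1/10$. Then $qd\le5c_0\Lambda/a\le\ell/2$.

For $j\le d$, Jensen's inequality gives $\rho_h(x^j)\le\rho_h(e^{\ell|z|})^{qj/\ell}\le e^{O(d)}$. As $x^j$ is a constant multiple of $u^{qj}$, (7) yields

$$
|\operatorname{Cov}_h(g,\pi(x))|\le e^{O(d)}r^{-1/4}.
$$

On $\{|z|\le a\}$ we have $|f/a-\pi(x)|=O(1/d)$. On its complement, $|f/a|\le2\ell|z|$ and $|\pi(x)|\le e^{O(d)}e^{\ell|z|/2}$. The complement therefore contributes at most

$$
e^{O(d)}e^{-\ell a/2}\rho_h(e^{\ell|z|})\le e^{O(d)}e^{-\ell a/4}\le e^{O(d)}r^{-1/4}
$$

to $\rho_h(|f/a-\pi(x)|)$. Choose the absolute constant $c_0$ so small that the factors $e^{O(d)}$ are at most $r^{1/8}$. We obtain

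$$
|\operatorname{Cov}_h(g,f)|\lesssim a(1/d+r^{-1/8})\lesssim a/\Lambda.
$$

For Hölder $f$, put $\zeta=a/\Lambda$ and $f_\zeta(u)=\inf_{u'}\{f(u')+\zeta^{\alpha-1}|u-u'|\}$, with $u'$ ranging over the support of $U$. This function is $\zeta^{\alpha-1}$-Lipschitz and is within $\zeta^\alpha$ of $f$ on the support. Applying the Lipschitz case to $f_\zeta$ completes the proof. ∎

Now let $h$ be an initial part of $h'$, where $h'$ leaves $r$ intervals. By (6), there is an integer $i^*\in[i(h'),i(h')+r/2]$ with $a_{i^*}/\Lambda\lesssim1/\ell$. Extend $h$ and $h'$ by consecutive recurrences until each has $i^*$ recurrences, and call the results $\hat h$ and $\hat h'$. The history $\hat h$ is no longer than $\hat h'$, so both leave at least $r/2\ge\ell$ intervals.

By (5), Lemma 2, concavity and (6),

$$
|\rho_{\hat h}(g)-\rho_h(g)|\lesssim\frac1K\sum_{i=0}^{K-1}(a_i/\Lambda)^\alpha\lesssim\ell^{-\alpha},
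$$

and the same bound holds for $\hat h'$ and $h'$. The function $f=w_{\hat h'}/w_{\hat h}$ is bounded away from zero and has bounded Hölder constant. Since $\hat h$ and $\hat h'$ have the same count, Lemma 2 gives

$$
|\rho_{\hat h'}(g)-\rho_{\hat h}(g)|=\frac{|\operatorname{Cov}_{\hat h}(g,f)|}{\rho_{\hat h}(f)}\lesssim\ell^{-\alpha}.
$$

With $\epsilon_r=\{(r+2)\log(r+2)\}^{-\alpha/2}$, we have shown that

$$
|P(T=t\mid h)-P(T=t\mid h')|\lesssim\Delta\epsilon_r \tag{8}
$$

whenever $h$ has length at least $t-1$. For bounded $r$, (8) holds trivially because both probabilities are at most $3\Delta$.

Finally, let $h$ have length $k$, with initial parts $h_j$. Factorizing $P(h,T>k)$ gives

$$
\frac{\widetilde P(h)}{P(h)}=\prod_{t=1}^k\frac{1-P(T=t\mid T\ge t,h)}{1-P(T=t\mid T\ge t,h_{t-1})}.
$$

Compare the two hazards in factor $t$. Their numerators $P(T=t\mid\cdot)$ are at most $3\Delta$ and differ by $O(\Delta\epsilon_{K-k})$. Their denominators $P(T\ge t\mid\cdot)$ are at least $(1-3\Delta)^K$ and, by summing (8) over earlier censoring times, differ by $O(\epsilon_{K-k})$. The hazards thus differ by $O(\Delta\epsilon_{K-k})$, and the product is $1+O(\epsilon_{K-k})$.

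Sum over histories ending in a recurrence and use $P(N_k=1)\le2\Delta$ to obtain

$$
|\psi_{\rm g}-\psi|\lesssim\Delta\sum_{r=0}^{K-1}\epsilon_r\lesssim(K\log K)^{-\alpha/2}.
$$

This proves (a). ∎

### C.2. Lower bound

We encode in the frailty a binary variable $B$ that affects death and censoring but does not predict recurrences.

*The frailty.* Put $\sigma^2=1/(8K)$ and $\delta=\sigma/\sqrt{\log K}$. Let $U$ take the values $e^{j\delta}\in[1,2]$, for integer $j$, with probabilities proportional to $\exp\{-(j\delta-\frac14)^2/(2\sigma^2)\}$. Let $B\in\{0,1\}$ be the parity of $j$, and set $M_b(\theta)=E[U^\theta I(B=b)]$. Uniformly for $-1\le\theta\le K+2$,

$$
M_b(\theta)=\tfrac12e^{\theta/4+\sigma^2\theta^2/2}\{1+O(K^{-4})\}. \tag{9}
$$

To prove (9), complete the square. The resulting Gaussian has center $\frac14+\sigma^2\theta\in[0.2,0.4]$, so extending the sum to all integers of parity $b$ causes an exponentially small relative error. Poisson summation then gives, uniformly in $y$,

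$$
\sum_{n\in\mathbb Z}e^{-(2n\delta-y)^2/(2\sigma^2)}=\frac{\sqrt{2\pi}\,\sigma}{2\delta}\{1+O(K^{-\pi^2/2})\},
$$

and $\pi^2/2>4$.

Let $\bar u_b(\theta)=M_b(\theta+1)/M_b(\theta)$. By (9),

$$
\log\bar u_b(\theta)=\tfrac14+\sigma^2(\theta+\tfrac12)+O(K^{-4}).
$$

For each $i=0,\dots,K$, the intermediate value theorem gives $\theta_i=O(K^{-3})$ such that

$$
\bar u_1(i+\theta_i)=\bar u_0(i). \tag{10}
$$

*The first model.* Take $\lambda_k=1$, $\kappa_k=B$ and $\varepsilon=\delta^\alpha/2$. Put $\tau_0=0$ and $\tau_k=\theta_{Y_{k-1}}$. Let $\phi_k(u)=(1-2\Delta)/(1-\Delta u)$ if $k\ge2$ and $N_{k-1}=0$, and let $\phi_k=1$ otherwise. Define the death hazard by

$$
1-\Delta\mu_k=e^{-\Delta(1+\varepsilon B)}\,u^{B(\tau_k-\tau_{k-1})}\,\phi_k(u).
$$

Then $1-o(1)\le\mu_k\le\frac52+o(1)$. Distinct support points satisfy $\delta\le|u-u'|\le1$, so

$$
|\mu_k(h,u)-\mu_k(h,u')|\le\{1+o(1)\}\{\varepsilon+O(K^{-2})+|u-u'|\}\le3|u-u'|^\alpha.
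$$

The factors $\phi_k$ cancel the dependence on $u$ contributed by intervals without a recurrence. Given a history of length $k-1$ with $i$ recurrences, and given $D_k=0$, the law of $U$ is therefore proportional to

$$
u^{i+B\theta_i}e^{-k\Delta\varepsilon B}\,\nu(du). \tag{11}
$$

By (10), its mean is exactly $\bar u_0(i)$ in both parity classes. Conditioning on $\overline C_k$ only reweights the classes. The recurrence hazard is thus $\Delta\bar u_0(i)$ whatever the censoring history, and the model belongs to $\mathcal F_{K,\alpha}$.

*The bias.* Along a history $h$ of length $k$, let $\xi_j=P(B=1\mid h_j)$. Recurrences carry no information about $B$, so also $\xi_j=P(B=1\mid h_{j-1},D_j=0)$ for $j\ge1$. By (9) and (11),

$$
\frac{\xi_j}{1-\xi_j}=e^{-j\Delta\varepsilon}\{1+O(K^{-3})\},\qquad 0\le j\le k.
$$

Since $K^{-3}=o(\Delta\varepsilon)$ uniformly in $\alpha$, we have $\xi_{j-1}-\xi_j\gtrsim\Delta\varepsilon$.

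Put $\beta_j=1-(1-\Delta)^j\ge j\Delta/2$. The laws $P$ and $\widetilde P$ have the same recurrence kernels, so Bayes' rule gives

$$
\frac{\widetilde P(h)}{P(h)}=\prod_{j=1}^k\frac{P(C_j=0\mid h_{j-1},D_j=0)}{P(C_j=0\mid h_{j-1})}=\prod_{j=1}^k\frac{1-\beta_j\xi_j}{1-\beta_j\xi_{j-1}}\ge1+c\,\varepsilon(k\Delta)^2 \tag{12}
$$

for an absolute $c>0$. As $P(N_k=1)\ge\Delta(1-3\Delta)^K\gtrsim\Delta$, summation over $k$ yields

$$
\psi_{\rm g}-\psi\gtrsim\varepsilon\gtrsim(K\log K)^{-\alpha/2}.
$$

*The second model.* Let $U$ have the law $\nu(\cdot\mid B=0)$ and keep $\lambda_k=1$. Let the censoring hazard be the observed censoring hazard of the first model, which is free of $u$ and at most $\Delta$. Let the probability of surviving interval $k$ be $\gamma_k(h)\phi_k(u)$, where

$$
\gamma_k(h)=\frac{E[1-\Delta\mu_k\mid h,C_k=0]}{E[\phi_k(U)\mid h,C_k=0]}
$$

is computed in the first model. This is a weighted average of $(1-\Delta\mu_k)/\phi_k$. Hence the new death hazard lies in $[0,3\Delta]$, and it satisfies the Hölder condition because it depends on $u$ only through $\phi_k$.

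Given survival and $i$ previous recurrences, $U$ has law proportional to $u^i\nu(du\mid B=0)$. The observed recurrence hazard is again $\Delta\bar u_0(i)$. Immediately after an interval without a recurrence, the conditional mean of $\phi_k(U)$ is

$$
\frac{1-2\Delta}{1-\Delta\bar u_0(i)},
$$

both in the second model and in each parity class of the first. In all other cases $\phi_k=1$. By the definition of $\gamma_k$, the observed death hazards therefore agree as well. The two models have the same observed law.

In the second model, censoring depends only on the observed past. So (2) holds for all clinical variables, and $\psi=\psi_{\rm g}$. This proves (b). ∎

### C.3. A non-recurrent event

In the first model of C.2, let $U$ instead take the values $1,\frac32,2$ with probabilities $\frac14,\frac12,\frac14$. Put $B=I(U\ne\frac32)$, $\varepsilon=\frac12$ and $\tau_k=0$, and set $\lambda_k=0$ after the first event. The death hazard satisfies the conditions of Sec. 5 with $\alpha=1$.

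Before the first event, both classes have mean frailty $\frac32$ at each recurrence step, so (2) holds for every $N_k$. Inequality (12) applies to each history that ends with its first event, and gives $\psi_{\rm g}-\psi\gtrsim1$ for all large $K$.
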